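# AN INTEGRAL TEST FOR REGRET ON A FIXED ROTTING TRAJECTORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LPG-UCB selects acquisition functions by combining language-model scores with reward averages. When mean rewards are bounded and non-increasing, its dynamic regret is $o(T)$ on every fixed infinite trajectory. We determine how far this guarantee can be improved, for $K\ge2$ arms with rewards in $[0,1]$. Let $\rho_T>0$ be non-increasing. Every selector has a fixed trajectory that forces regret of order $T\rho_T$ at all large horizons if and only if $\sum_T\rho_T^3<\infty$. For LPG-UCB with a bounded, horizon-free exploration schedule, the criterion is $\sum_T\rho_T/T<\infty$. We also determine the minimax regret, up to universal constants, separately for every decay curve of the best mean in $[1/2,3/4]$, at horizons $T\ge K\log(2K)$. A restart rule that knows neither the curve nor the horizon attains it. Both characterizations cover full and bandit feedback, and means that depend on the history of play.

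## 1 INTRODUCTION

Bayesian optimization (BO) requires a choice of acquisition function, and the best choice can change during a run. Anonymous (2027) treats this choice as a rotting bandit. Each acquisition function is an arm whose mean reward depends on the optimization state and never increases. Their selector, LPG-UCB, uses scores from a large language model (LLM) as prior means.

Their guarantee takes an unusual form. They fix one infinite reward trajectory and prove that the regret on it is $o(T)$. Their Remark 1 explains that this differs from a minimax bound, whose hard instance is rebuilt for every horizon. The distinction matters because a bounded rotting trajectory has only a finite amount of decay to spend, and decay spent at one time scale is lost to later ones. So we ask: *Which regret rates can a single trajectory sustain forever?*

Minimax bounds do not settle this, because they ignore when the decay occurs. Logarithmic slack is also unaffordable. We will see that $T^{2/3}/(\log T)^{b}$ can be sustained against every selector exactly when $b>1/3$. We therefore also ask: *What is the optimal regret, up to constants, when the whole decay curve is prescribed?*

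For rewards in $[0,1]$ with non-increasing means, our contributions are the following.

- We construct a selector whose average regret is cube-summable on every trajectory. Conversely, every non-increasing cube-summable rate can be forced on every selector (Theorem 3).
- We prove matching bounds for every decay curve of the best mean in $[1/2,3/4]$, beyond an explicit minimum horizon (Theorems 1 and 2). For long enough horizons, the lower bound persists with LLM scores of any fixed positive error tolerance.
- We give the corresponding test for LPG-UCB. One noiseless trajectory forces regret $T/(\log T)^{1+\varepsilon}$ on it, even if the LLM reports the true means (Theorem 4).

## 2 BACKGROUND

### 2.1 LPG-UCB

Suppose every arm receives feedback in every round. Let $\widehat\theta_{t,i}$ be the average past reward of arm $i$, and let $q_{t,i}\in[0,1]$ be its LLM score. LPG-UCB maximizes
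$$U_i(t)=\frac{a_iq_{t,i}+(t-1)\widehat\theta_{t,i}}{a_i+t-1}+\frac{\beta_t\sigma_r}{\sqrt{a_i+t-1}},\tag{1}$$
where $a_i,\sigma_r>0$ are fixed and $0\le\beta_t\le\beta_{\max}$. Besides the $o(T)$ bound, Anonymous (2027) obtains $O(T^{2-a})$ when all one-step decays are $O(t^{-a})$ with $1<a<3/2$.

### 2.2 Restless Rotting Bandits

Let $V_T$ be the sum over rounds of the largest change in any arm's mean. Besbes et al. (2014) established the rate $(KV_T)^{1/3}T^{2/3}$ up to logarithms. Seznec et al. (2020) adapted their block lower bound to rotting means, and gave the parameter-free algorithm RAW-UCB with leading term $(KV_T\log T)^{1/3}T^{2/3}$. These results concern means fixed in advance. Their lower bounds choose the decay curve to suit the horizon. We also concatenate hard blocks, but must fit them to an arbitrary given curve, or to all horizons at once.

### 2.3 Parameter-Free Restarts

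Wei & Luo (2021) restart optimistic base algorithms at a polylogarithmic cost. Suk & Kpotufe (2022) bound regret by $O(\log^3T)\sum_k\sqrt{Kn_k}$ for oblivious means, where the $n_k$ are the lengths of "significant phases". Their bound can be smaller than ours on a particular instance, but Theorem 2 rules out more than a constant gain in the worst case over any curve it covers.

The closest algorithm to ours is that of Suk & Kim (2025) for infinitely many arms. It uses growing blocks and restarts when its rewards fall short of a known maximal mean, with a $\log^3T$ factor in the threshold. Our reference level is unknown and moving, and our threshold contains no logarithm of time.

### 2.4 Individual Rates

Lower bounds for one fixed distribution are classical in statistical learning (Antos & Lugosi, 1998). Risk bounds that minimize over interval partitions appear in isotonic regression (Chatterjee et al., 2015). We know of no earlier integral test, or curve-by-curve minimax theorem, for restless rotting regret.

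## 3 METHODOLOGY

### 3.1 Problem Setting

Let $\mathcal F_{t-1}$ contain everything determined before round $t$, including the state and the current LLM scores. The selector draws $I_t\in[K]$ from a distribution $p_t$ computed from its observations. The rewards are $r_{t,i}$, and it earns $y_t=r_{t,I_t}$. An *environment* satisfies two assumptions.

1. **Bounded, state-dependent rewards:** $r_{t,i}\in[0,1]$ and $\mathbb E[r_{t,i}\mid\mathcal F_{t-1},I_t]=\theta_{t,i}$, where $\theta_{t,i}$ is $\mathcal F_{t-1}$-measurable.
2. **Rotting:** $\theta_{t+1,i}\le\theta_{t,i}$ for all $t$ and $i$.

The *envelope* and the dynamic regret are
$$g_t=\max_i\theta_{t,i},\qquad R_T=\sum_{t\le T}(g_t-\theta_{t,I_t}).$$
An environment is *oblivious* if its means are deterministic. We treat three regimes, each with its own parameter $\kappa\ge1$.

| Regime | Observed rewards | Means | $\kappa$ |
|---|---|---|---|
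| F | all $r_{t,i}$ | may depend on history | $\log(2K)$ |
| O | $y_t$ only | oblivious | $K$ |
| H | $y_t$ only | may depend on history | $K\log(2K)$ |

Regime F is the reward model of Anonymous (2027) after rescaling. Regime H discards their surrogate feedback on unselected arms.

Call the scores *$\gamma$-accurate* if $|q_{t,i}-\theta_{t,i}|\le\gamma/4$ always. This implies their prior-quality assumption with coefficient $\gamma$, because a uniform random score has expected error at least $1/4$.

### 3.2 Envelope Complexity

For an integer interval $J$, write $D(J)=g_{\min J}-g_{\max J}$ for its drop. Define
$$\Phi_T(g)=\min_{\mathcal P}\sum_{J\in\mathcal P}\Big(\sqrt{\kappa|J|}+|J|\,D(J)\Big),\tag{2}$$
where $\mathcal P$ ranges over the partitions of $[T]$ into intervals. Each interval pays for learning afresh and for the decay within it. Subadditivity of the square root gives $\Phi_T(g)\ge\sqrt{\kappa T}$.

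### 3.3 Shortfall-Restart Selection Rule

The Shortfall-Restart selector (SR) runs a standard fixed-arm regret algorithm on blocks of lengths $1,4,16,\dots$. During a block of planned length $n$, it adds up its shortfall from the previous block's average reward. If this sum exceeds a fixed multiple of $\sqrt{\kappa n}$, it returns to length 1. Appendix A gives the details.

Rotting makes the previous average an approximate upper bound on every future mean, so a small shortfall certifies small regret. The threshold is too low to exclude false alarms. We show instead that false alarms account, in expectation, for at most half of the total learning cost, and absorb them.

## 4 THEORETICAL ANALYSIS

Fix any of the three regimes. The symbols $c,C$ denote positive universal constants. Proofs are in Appendix B.

**Theorem 1 (Upper bound for the realized envelope).** *In every environment of the regime, for all $T\ge1$ and $x\ge0$, SR satisfies*
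$$\Pr\Big(R_T>C\,\Phi_T(g)+Cx\sqrt{\kappa T}\Big)\le e^{-x}.$$
*In particular, $\mathbb E R_T\le 2C\,\mathbb E\Phi_T(g)$.*

**Theorem 2 (Lower bound for every envelope).** *Let $\gamma\in(0,1]$ and $T\ge\kappa\gamma^{-4}$. Let $g_1\ge\dots\ge g_T$ be any numbers in $[1/2,3/4]$. For every selector, even one that knows $g$ and $T$, the regime contains a Bernoulli environment with envelope exactly $g$ and $\gamma$-accurate scores such that*
$$\mathbb ER_T\ge c\,\Phi_T(g).$$
*In regimes F and O this environment is oblivious.*

Taking $\gamma=1$ shows that the minimax regret over environments with envelope $g$ is $\Theta(\Phi_T(g))$ for $T\ge\kappa$. Advance knowledge of the entire envelope is thus worth only a constant factor.

**Theorem 3 (Integral test).** *Let $\rho_1\ge\rho_2\ge\dots>0$.*

*(a) In every infinite environment of the regime, SR satisfies*
$$\mathbb E\sum_{T=1}^\infty\Big(\frac{R_T}{T}\Big)^3\le C\kappa.\tag{3}$$
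*Hence $R_T=o(T^{2/3})$, and $\sum\rho_T^3=\infty$ implies $\liminf R_T/(T\rho_T)=0$. Both conclusions hold almost surely, and also with $\mathbb ER_T$ in place of $R_T$. No selector improves the order $\kappa$ in (3).*

*(b) Suppose $\sum\rho_T^3<\infty$. For every selector and every $\gamma\in(0,1]$, there is one infinite oblivious Bernoulli environment with $\gamma$-accurate scores on which*
$$\frac{R_T}{T\rho_T}\to\infty\quad\text{almost surely and in expectation.}$$
*The conclusion in expectation also holds for selectors that are told $T$.*

**Corollary 1 (Explicit rates).** *With $V=\mathbb E[g_1-g_T]\le1$, SR satisfies*
$$\mathbb ER_T\le C\big(\sqrt{\kappa T}+(\kappa V)^{1/3}T^{2/3}\big).\tag{4}$$
*If $g_t-g_{t+1}\le At^{-a}$ for constants $A$ and $a>1$, then $\mathbb ER_T=O(T^{\max\{1-a/3,\,1/2\}})$ for fixed $K$. This exponent is minimax optimal under the condition on the envelope.*

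In regime O, (4) removes the logarithm from the RAW-UCB guarantee and replaces $V_T$ by $V\le V_T$. Since $V_T$ can be of order $K$, the bound for arbitrary bounded rotting means improves from $K^{2/3}T^{2/3}\log^{1/3}T$ to $K^{1/3}T^{2/3}$.

## 5 LPG-UCB ON A FIXED TRAJECTORY

**Theorem 4 (Integral test for LPG-UCB).** *Consider rule (1) in regime F, and let $\rho_1\ge\rho_2\ge\dots>0$.*

*(a) If the schedule $\beta_t$ does not depend on the horizon, then $\mathbb E\sum_TR_T/T^2<\infty$ in every environment. Hence $\sum\rho_T/T=\infty$ implies $\liminf\mathbb ER_T/(T\rho_T)=0$.*

*(b) If $\sum\rho_T/T<\infty$, there is a noiseless oblivious environment on which $R_T/(T\rho_T)\to\infty$.*

*(c) For $1<a<3/2$, there is a noiseless oblivious environment with all one-step decays $O(t^{-a})$ on which $R_T=\Omega(T^{2-a})$.*

*The environments in (b) and (c) work for all fixed $a_i,\sigma_r,\beta_{\max}$, all schedules including horizon-dependent ones, and all scores including $q_{t,i}=\theta_{t,i}$.*

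So the bound $O(T^{2-a})$ is tight for LPG-UCB, and improving it requires a different selector. Table 1 compares the two tests.

Table 1: Rates that one fixed trajectory can force at all large $T$.

| | Against horizon-free LPG-UCB | Against every selector |
|---|---|---|
| $T\rho_T$ can be forced iff | $\sum\rho_T/T<\infty$ | $\sum\rho_T^3<\infty$ |
| Can be forced | $T/(\log T)^{1+\varepsilon}$ | $T^{2/3}/(\log T)^{1/3+\varepsilon}$ |
| Cannot be forced | $T/\log T$ | $T^{2/3}/(\log T)^{1/3}$ |

## 6 EXAMPLES

**The shape of the decay changes the exponent.** Fix $K$ and let $g_t=\frac34-\frac14F(t/T)$ for a distribution function $F$ on $[0,1]$. The minimax regret has order

- $T^{1/2}$ if $F$ is a single step;
- $T^{2/3}$ if $F(x)=x$;
- $T^{\log4/\log12}\approx T^{0.558}$ along $T=12^k$ if $F$ is the Cantor function.

A variation budget does not distinguish these curves. Appendix B.8 has the calculations.

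**Rotting is needed in regime H.** Take two Bernoulli arms and give arm 1 mean $1/2$. Initially, and after each selection of arm 2, redraw its mean as $3/4$ with probability $1/4$ and as $1/4$ otherwise. Bandit observations then have the law of the stationary instance $(1/2,3/8)$.

A selector with $O(\sqrt T)$ stationary regret selects arm 2 only $O(\sqrt T)$ times in expectation, so the expected total variation is $O(\sqrt T)$. Yet each selection of arm 1 costs $1/16$ in expectation, and the regret is linear. Thus no selector satisfies (4) for non-monotone means with $V$ read as total variation. Related adaptive obstructions appear in Marinov & Zimmert (2021) and Qian & Wei (2026).

## 7 CONCLUSIONS

On a fixed bounded rotting trajectory, the guarantee $R_T=o(T)$ can be strengthened to $\sum_T(R_T/T)^3<\infty$, and Theorem 3 shows that this criterion is exact. At finite horizons, the decay curve of the best mean determines the minimax regret under the conditions of Theorem 2.

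These results concern selector regret in the abstract reward model. We do not bound the optimization error of BO, or claim that the hard instances arise from a Gaussian process. We have not optimized the constants or tracked the noise level.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been formally verified.

## A DETAILS OF SHORTFALL-RESTART

### A.1 Pseudocode

Put $n_j=4^j$ and $w_j=24\sqrt{\kappa n_j}$.

**Algorithm 1 (SR).**

1. Start an *epoch*. Run $\mathcal B_1$ for one round, which is block 0. Set $j=1$.
2. Let $\mu$ be the average earned reward in block $j-1$.
3. Run a fresh copy of $\mathcal B_{n_j}$ for up to $n_j$ rounds, which form block $j$. After each round compute $\sum(\mu-y_t)$ over the block so far. If it exceeds $17w_j$, raise an *alarm* and go to step 1.
4. If the block finishes without an alarm, increase $j$ by one and go to step 2.

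### A.2 Base Selectors

In regime F, $\mathcal B_n$ is exponential weights with learning rate $\sqrt{8\log K/n}$.

In regimes O and H, it combines the polynomial potential of Audibert & Bubeck (2010) with the implicit-exploration estimates analyzed by Neu (2015). Put $L=\kappa/K$, $\eta=n^{-1/2}$ and $\nu=\sqrt{L/(Kn)}\le1$. Set
$$\widehat z_{t,i}=\frac{(1-y_t)\mathbf 1\{I_t=i\}}{p_{t,i}+\nu},\qquad p_t=\arg\min_{p}\Big\{\eta\sum_{u<t}\langle p,\widehat z_u\rangle-2\sum_i\sqrt{p_i}\Big\}.$$
The minimum is over probability vectors, and $u$ ranges over the current block.

## B REGRET ANALYSIS

### B.1 Properties of the Envelope Complexity

Write $B_j=\{2^j,\dots,2^{j+1}-1\}$ and $v_j=D(B_j)$, so that $\sum_jv_j\le1$.

**Lemma 1 (Packing).** *Let $0<\alpha\le1/2$. If disjoint intervals $E\subseteq[T]$ each satisfy $D(E)\ge\alpha\sqrt{\kappa/|E|}$, then $\sum_E\sqrt{\kappa|E|}\le\Phi_T(g)/\alpha$.*

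*Proof.* Take an optimal partition in (2). If $E$ lies inside one part $J$, then $\sqrt{\kappa|E|}\le|E|D(J)/\alpha$. Such intervals contribute at most $\sum_J|J|D(J)/\alpha$.

For any other $E$, use $\sqrt{|E|}\le\sum_{J\cap E\ne\emptyset}\sqrt{|J|}$. Each $J$ meets at most two of these intervals, since each must contain an endpoint of $J$. They contribute at most $2\sum_J\sqrt{\kappa|J|}$. □

**Lemma 2 (Subdivision).** *An interval of length $N$ and drop $v\le1$ has a partition of cost at most $\sqrt{\kappa N}+3(\kappa v)^{1/3}N^{2/3}$. Consequently, for $T\in B_u$,*
$$\Phi_T(g)\le4\sqrt{\kappa T}+3\kappa^{1/3}H_u,\qquad H_u=\sum_{j\le u}v_j^{1/3}2^{2j/3}.\tag{5}$$

*Proof.* The case $v=0$ is immediate. Otherwise put $x=(Nv^2/\kappa)^{1/3}$ and cut the interval into $m=\lceil x\rceil\le N$ pieces of length at most $2N/m$. The cost is at most
$$\sqrt{\kappa Nm}+2Nv/m\le\sqrt{\kappa N}+\sqrt{\kappa Nx}+2Nv/x,$$
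which is the stated bound. Applying it to each $B_j\cap[T]$ gives (5). □

### B.2 The Guarantee Within One Block

**Lemma 3.** *Start $\mathcal B_n$ after a bounded stopping time $s$, and run it until a stopping time $s+\ell$ with $1\le\ell\le n$. Put $w=24\sqrt{\kappa n}$. There is an $\mathcal F_{s+\ell}$-measurable $Z\ge0$ with $\mathbb E[e^{Z/w}\mid\mathcal F_s]\le e$ such that, with sums over the rounds played:*

*(i) $|\sum(y_t-\theta_{t,I_t})|\le Z$;*

*(ii) $\sum y_t\ge\ell g_{s+\ell}-Z$ whenever $\ell=n$ or $g_{s+1}-g_{s+\ell}\le\sqrt{\kappa/n}$.*

*Proof.* All probabilities are conditional on $\mathcal F_s$. Put
$$M=\sum(y_t-\theta_{t,I_t}),\qquad X_i=\sum(\theta_{t,i}-y_t).$$
By Azuma's inequality, a martingale with at most $n$ increments in $[-1,1]$ exceeds $\sqrt{2nx}$ with probability at most $e^{-x}$. So $|M|\le(1+x)\sqrt n$ except with probability $2e^{-x}$.

*Full feedback.* Exponential weights satisfies $\sum(r_{t,i}-\langle p_t,r_t\rangle)\le\sqrt{(n\log K)/2}$ for every arm and every reward sequence of length at most $n$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Apply Azuma's inequality to $\sum(\langle p_t,r_t\rangle-y_t)$ and, with a union bound, to each $\sum(\theta_{t,i}-r_{t,i})$. This gives $\max_iX_i\le(5+2x)\sqrt{\kappa n}$ except with probability $2e^{-x}$.

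*Bandit feedback.* Let $\psi(p)=-2\sum_k\sqrt{p_k}$, whose Bregman divergence is $D_\psi(p',p)=\sum_k(\sqrt{p'_k}-\sqrt{p_k})^2/\sqrt{p_k}$. The follow-the-regularized-leader inequality (Lattimore & Szepesvári, 2020, Chapter 28) gives
$$\sum_t\big(\langle p_t,\widehat z_t\rangle-\widehat z_{t,i}\big)\le\frac{2\sqrt K}\eta+\sum_t\Big(\langle p_t-p_{t+1},\widehat z_t\rangle-\frac{D_\psi(p_{t+1},p_t)}\eta\Big).$$
Use $p-p'\le2\sqrt p(\sqrt p-\sqrt{p'})$ and complete the square. Each summand on the right is then at most $\eta\sum_kp_{t,k}^{3/2}\widehat z_{t,k}^2\le\eta\sum_k\sqrt{p_{t,k}}\,\widehat z_{t,k}$.

Also $\langle p_t,\widehat z_t\rangle=1-y_t-\nu\sum_k\widehat z_{t,k}$. With $z_{t,i}=1-\theta_{t,i}$, we obtain
$$X_i\le2\sqrt{Kn}+\eta\sum_{t,k}\sqrt{p_{t,k}}\,\widehat z_{t,k}+\nu\sum_{t,k}\widehat z_{t,k}+\sum_t(\widehat z_{t,i}-z_{t,i}).\tag{6}$$

We control the three sums as in Neu (2015). For $0\le v\le\nu$ we have $e^{v/(p+\nu)}\le1+v/p$. Hence, for predictable $\alpha_{t,k}\in[0,1]$,
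$$\mathbb E\big[e^{\nu\langle\alpha_t,\widehat z_t\rangle}\mid\mathcal F_{t-1}\big]\le1+\nu\langle\alpha_t,z_t\rangle\le e^{\nu\langle\alpha_t,z_t\rangle}.$$
By optional stopping, $\sum_t\langle\alpha_t,\widehat z_t-z_t\rangle\le x/\nu$ except with probability $e^{-x}$. Apply this three times in (6), using $\sum_k\sqrt{p_{t,k}}\le\sqrt K$, $\nu Kn=\sqrt{\kappa n}$ and $1/\nu=\sqrt{\kappa n}/L$. For each $\mathcal F_s$-measurable arm $i$,
$$\Pr\big(X_i>(4+3x/L)\sqrt{\kappa n}\big)\le3e^{-x}.$$
In regime H, a union bound gives $\max_iX_i\le(7+3x)\sqrt{\kappa n}$ except with probability $3e^{-x}$.

*Choice of comparator.* In regimes F and H put $X=\max_iX_i$. An arm that is best at time $s+\ell$ has mean at least $g_{s+\ell}$ throughout the block, so $\sum y_t\ge\ell g_{s+\ell}-X$.

In regime O, let $u\le s+n$ be the last round with $g_{s+1}-g_u\le\sqrt{\kappa/n}$. Let $i'$ and $i''$ be best arms at times $s+n$ and $u$. Both are $\mathcal F_s$-measurable because the means are deterministic. Put $X=\max(X_{i'},X_{i''})$. If $\ell=n$, compare with $i'$ as before. In the other case of (ii), $s+\ell\le u$, so $i''$ has mean at least $g_{s+\ell}-\sqrt{\kappa/n}$ throughout.

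In every regime, $Z=|M|+\sqrt{\kappa n}+\max(X,0)$ therefore satisfies (i) and (ii). Moreover,
$$\Pr\big(Z>(9+4x)\sqrt{\kappa n}\big)\le8e^{-x}.$$
So $Z/\sqrt{\kappa n}$ is stochastically dominated by $18+4\xi$, where $\xi$ is standard exponential. It follows that $\mathbb Ee^{Z/w}\le\frac65e^{3/4}<e$. □

### B.3 Absorbing False Alarms: Proof of Theorem 1

Stop the run at time $T$. Each block that has started has a weight $w$ and a variable $Z$ from Lemma 3. Let $W_E,Z_E$ be their sums over an epoch $E$, and let $W,Z_{\rm tot}$ be their sums over all blocks. Put $Y=Z_{\rm tot}-W$.

*Step 1: regret within a block.* Consider block $j\ge1$, occupying rounds $s+1,\dots,s+\ell$. The preceding block was completed, so Lemma 3(ii) gives $g_s-\mu\le Z_{j-1}/n_{j-1}$. No alarm occurred before the block's last round, so $\sum(\mu-y_t)\le17w_j+1$. By Lemma 3(i), the regret in the block is at most
$$\ell(g_s-\mu)+\sum(\mu-y_t)+Z_j\le4Z_{j-1}+18w_j+Z_j.$$
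Block 0 costs at most $1\le w_0$. Summing gives
$$R_T\le5Z_{\rm tot}+18W=23W+5Y.\tag{7}$$

*Step 2: weights of epochs.* If the last block of $E$ has index $j$, then $|E|\ge n_j/4$ and
$$W_E<2w_j\le96\sqrt{\kappa|E|}.$$
In particular, the final epoch has weight at most $96\Phi_T(g)$. Every other epoch ends in an alarm. Call the alarm *true* if $D(E)>\sqrt{\kappa/n_j}$, and *false* otherwise.

A true alarm implies $D(E)\ge\frac12\sqrt{\kappa/|E|}$. By Lemma 1, these epochs have total weight at most $192\Phi_T(g)$.

For a false alarm, Lemma 3(ii) applies to the last block and gives $\sum y_t\ge\ell g_{\max E}-Z_j$. Lemma 3(i), applied to the preceding block, gives $\mu\le g_{\min E}+Z_{j-1}/n_{j-1}$. Therefore
$$17w_j<\sum(\mu-y_t)\le\ell D(E)+4Z_{j-1}+Z_j\le w_j+4Z_E.$$
Thus $W_E<2w_j<Z_E/2$.

Adding the three kinds of epochs gives $W\le288\Phi_T(g)+Z_{\rm tot}/2$, that is, $W\le576\Phi_T(g)+Y$. By (7), on every path,
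$$R_T\le23\cdot576\,\Phi_T(g)+28Y.\tag{8}$$

*Step 3: concentration.* Every block has $w\le\bar w:=48\sqrt{\kappa T}$. Lemma 3 and Jensen's inequality give
$$\mathbb E\big[e^{(Z-w)/\bar w}\mid\mathcal F_s\big]\le1.$$
There are at most $T$ blocks, so successive conditioning yields $\mathbb Ee^{Y/\bar w}\le1$. Markov's inequality and (8) prove the tail bound. Integrating it and using $\sqrt{\kappa T}\le\Phi_T(g)$ proves the bound in expectation. □

### B.4 A Hard Block

Put $c_0=1/32$. The first two cases of the next proof are standard (see Auer et al., 2002). The third adapts the construction and change of measure of Bacchiocchi et al. (2026) so that the envelope is preserved.

**Lemma 4.** *Let $h_1\ge\dots\ge h_n$ lie in $[1/2,3/4]$, and let $0<\varepsilon\le\min\{1/4,c_0\sqrt{\kappa/n}\}$. There is a distribution over Bernoulli environments of the regime, with*
$$\theta_{t,i}=h_t-\varepsilon\mathbf 1\{i\notin S_t\},\qquad S_1\supseteq\dots\supseteq S_n\ne\emptyset,$$
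*under which every selector has $\mathbb E\,\#\{t:I_t\notin S_t\}\ge n/4$. In regimes F and O, $S_t$ is a fixed, uniformly random singleton.*

*Proof.* Rewards are conditionally independent across arms. Two Bernoulli laws with means in $[1/4,3/4]$ at distance $\varepsilon$ have divergence at most $6\varepsilon^2$. We also use the binary divergence bound
$$\mathrm{kl}(p,p')\ge p\log(1/p')-\log2.\tag{9}$$
In Cases 1 and 2, let $P$ be the joint law of a uniform arm $i^\circ$ and the play when $S_t=\{i^\circ\}$. Let $Q$ be the law when every mean is instead $h_t-\varepsilon$. Then $Q(I_t=i^\circ)=1/K$, and it suffices to show $P(I_t=i^\circ)\le3/4$.

*Case 1: regime F.* Here $\mathrm{KL}(P\|Q)\le6n\varepsilon^2<\kappa/160$. Pinsker's inequality and (9) give
$$\mathrm{kl}(3/4,1/K)\ge\max\{1/8,\ \tfrac34\log K-\log2\}\ge\kappa/160,$$
using the first term when $\kappa\le20$ and the second otherwise. Data processing proves the claim.

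*Case 2: bandit feedback and $n\varepsilon^2\le K/48$.* This includes regime O. Under $Q$, arm $i^\circ$ is selected $n/K$ times in expectation, so $\mathrm{KL}(Q\|P)\le1/8$. Pinsker's inequality gives $P(I_t=i^\circ)\le1/K+1/4\le3/4$.

*Case 3: regime H and $n\varepsilon^2>K/48$.* The hypotheses on $\varepsilon$ force $n>K/3$ and $L=\log(2K)>21$. Put $N=\lceil4n/K\rceil\le7n/K$ and $m=\lfloor K/14\rfloor$.

Draw a uniform $m$-subset $S$. For now, let $S_t$ consist of its arms selected fewer than $N$ times before round $t$. Draw $i^\circ$ uniformly outside $S$. Let $P$ be the joint law of $S$, $i^\circ$ and the play. Let $Q$ be the law when the process starts from $S\cup\{i^\circ\}$ instead.

Let $G$ be the event that every arm of $S$ is selected at least $N$ times. Let $G'\subseteq G$ require in addition that $i^\circ$ is selected fewer than $N$ times. We have three facts.

- At most $K/4$ arms are selected $N$ or more times. Under $P$, $i^\circ$ is independent of the play given $S$. Hence $P(G')\ge\frac34P(G)$.
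- Under $Q$, given $S\cup\{i^\circ\}$ and the play, $i^\circ$ is uniform in that set. Hence $Q(G')\le1/(m+1)$.
- The laws differ only on the first $N$ selections of $i^\circ$. Hence $\mathrm{KL}(P\|Q)\le6N\varepsilon^2\le42L/1024$.

Since $\log(m+1)\ge L-\log28$, inequality (9) yields
$$P(G')\le\frac{42L/1024+\log2}{L-\log28}<\frac18.$$
So $P(G)<1/2$. Outside $G$, at most $mN\le n/2$ selections lie in $S_t$.

Finally, modify the environment so that the last remaining arm is never removed. This keeps $S_t$ nonempty and, under the natural coupling, changes nothing outside $G$. □

### B.5 Fitting Blocks to an Envelope: Proof of Theorem 2

*Step 1: a greedy partition.* Put $\ell_0=\kappa/\gamma^2$. Partition $[T]$ from left to right into $J_1,\dots,J_m$. End an interval $J$ as soon as
$$|J|\ge\ell_0\quad\text{and}\quad D(J)>\sqrt{\kappa/|J|},$$
or at time $T$. Write $\ell_k=|J_k|$ and $\Sigma=\sum_{k=1}^m\sqrt{\kappa\ell_k}$. The hypothesis on $T$ gives $\Sigma\ge\sqrt{\kappa T}\ge\ell_0$.

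Split each $J_k$ into its last round and the remainder $J_k'$. If $J'_k$ is nonempty, then either $|J_k'|<\ell_0$ or $|J_k'|D(J_k')\le\sqrt{\kappa|J_k'|}$. The drops sum to at most $1/4$, so this finer partition shows
$$\Phi_T(g)\le3\Sigma+\ell_0/4\le4\Sigma.\tag{10}$$

*Step 2: gaps.* Set $\ell_{m+1}=\ell_0/4$ and
$$\varepsilon_k=c_0\sqrt{\kappa/(\ell_k+\ell_{k+1})},\qquad 1\le k\le m.$$
Every denominator is at least $\ell_0/4$, so $\varepsilon_k\le\gamma/4$. If $k+2\le m$, then $D(J_{k+1})>\varepsilon_k$, and therefore
$$g_{\max J_k}-\varepsilon_k\ge g_{\min J_{k+2}}.\tag{11}$$

For $x,y>0$ we have $x/\sqrt{x+y}\ge(\sqrt x-\frac12\sqrt y)/\sqrt5$, as one sees by separating $y\le4x$ from $y>4x$. Summing and using $\ell_0\le T$ gives
$$\sum_{k=1}^m\ell_k\varepsilon_k\ge\frac{c_0}{\sqrt5}\Big(\frac\Sigma2-\frac{\sqrt{\kappa\ell_0}}4\Big)\ge\frac{c_0\Sigma}{4\sqrt5}.\tag{12}$$

*Step 3: the environment.* Choose the parity of $k$ that carries at least half the sum in (12), and call those intervals *active*. On each active $J_k$, use an independent draw from Lemma 4 with $h=g$ and gap $\varepsilon_k$. On other rounds put $\theta_{t,i}=\min\{\theta_{t-1,i},g_t\}$, starting from $\theta_{0,i}=g_1$.

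By (11), just before an active interval every arm has mean at least that interval's first envelope value. So all means are non-increasing. Some arm always has mean $g_t$, and all means lie in $[g_t-\gamma/4,g_t]$. The deterministic scores $q_{t,i}=g_t$ are thus $\gamma$-accurate.

Conditionally on the past, Lemma 4 gives expected regret at least $\ell_k\varepsilon_k/4$ on each active interval. By (10) and (12), the regret averaged over the draws is at least $c\Phi_T(g)$. Some fixed value of the draws attains this average. □

### B.6 The Integral Test: Proof of Theorem 3

*Part (a).* Hölder's inequality gives
$$H_u^3\le\Big(\sum_{j\le u}2^{j/2}\Big)^2\sum_{j\le u}v_j2^j\le12\cdot2^u\sum_{j\le u}v_j2^j.$$
Since $\sum_{T\in B_u}T^{-3}\le2^{-2u}$, on every path
$$\sum_u\sum_{T\in B_u}\frac{H_u^3}{T^3}\le12\sum_jv_j\sum_{u\ge j}2^{j-u}\le24.\tag{13}$$
Theorem 1 and (5) imply, for $T\in B_u$,
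$$\mathbb ER_T^3\le C\big((\kappa T)^{3/2}+\kappa\,\mathbb EH_u^3\big).$$
The terms of (3) with $T\le\kappa$ total at most $\kappa$, because $R_T\le T$. For the others, use (13) and $\sum_{T>\kappa}(\kappa/T)^{3/2}\le3\kappa$. This proves (3).

The series in (3) therefore converges almost surely. By Jensen's inequality it also converges with $\mathbb ER_T$ in place of $R_T$. Since regret is non-decreasing,
$$\frac{R_T^3}{8T^2}\le\sum_{t=T}^{2T-1}\Big(\frac{R_t}t\Big)^3,\tag{14}$$
and the right side tends to zero. A positive lower limit of $R_T/(T\rho_T)$ would force $\sum\rho_T^3<\infty$. Both arguments apply equally to $\mathbb ER_T$.

For sharpness, apply Theorem 2 with $\gamma=1$ and $T=\lceil\kappa\rceil$, and freeze the means afterwards. Then $\mathbb ER_T\ge c\kappa$, so (14) bounds the expected series below by a constant multiple of $\kappa$.

*Part (b).* It suffices to treat full feedback. By condensation, $\sum_j2^j\rho_{2^j}^3<\infty$. Choose $\lambda_j\to\infty$ slowly enough that
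$$\varepsilon_j=\max\{\lambda_j\rho_{2^j},\,2^{-2j/5}\}\quad\text{satisfies}\quad\sum_j2^j\varepsilon_j^3<\infty.$$
For large $j$, put $\ell_j=\lfloor c_0^2/\varepsilon_j^2\rfloor$ and $m_j=\lfloor2^j/\ell_j\rfloor$. Then
$$m_j\ell_j\ge2^{j-1},\qquad m_j\ge2^{j/5-1},\qquad m_j\varepsilon_j\le2c_0^{-2}\,2^j\varepsilon_j^3.$$
Choose $j_0$ so large that these bounds hold for $j\ge j_0$ and $\sum_{j\ge j_0}m_j\varepsilon_j\le\gamma/4$.

For $j\ge j_0$, place $m_j$ disjoint blocks of length $\ell_j$ in $B_j$. Maintain a level $h$, initially $3/4$. In each block, an independently chosen uniform arm has mean $h$, and the others have mean $h-\varepsilon_j$. After the block, lower $h$ by $\varepsilon_j$. Outside the blocks, every mean equals $h$.

The means are non-increasing and $h\ge1/2$ throughout. The deterministic scores $q_{t,i}=h$ are $\gamma$-accurate.

By Lemma 4, the fraction of wrong selections in each block has conditional mean at least $1/4$. By Azuma's inequality, the average of these fractions over $B_j$ is at least $1/8$, except with probability $e^{-m_j/128}$. In that case the regret on $B_j$ is at least $2^j\varepsilon_j/16$. Hence, for $T\in B_{j+1}$,
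$$\Pr(R_T<T\varepsilon_j/64)\le e^{-m_j/128}.$$
This holds whether or not the selector is told $T$, and the bounds are summable over all $T$.

By Tonelli's theorem, the probabilities remain summable conditionally on some fixed sequence of chosen arms. Fix that sequence. Since $\varepsilon_j\ge\lambda_j\rho_T$, the claim in expectation follows. The Borel–Cantelli lemma gives the almost-sure claim. □

### B.7 Full-History Averaging: Proof of Theorem 4

Uniformly over scores and schedules, (1) gives
$$|U_i(t)-\widehat\theta_{t,i}|=O(t^{-1/2}).\tag{15}$$

*Part (a).* For $t\ge2$, let $\bar\theta_{t,i}$ be the average of $\theta_{1,i},\dots,\theta_{t-1,i}$. Put $e_t=\max_i|U_i(t)-\bar\theta_{t,i}|$. By (15) and orthogonality of martingale increments, $\mathbb Ee_t=O(t^{-1/2})$.

We use the bias identity of Anonymous (2027), which follows by telescoping:
$$b_{t,i}:=\bar\theta_{t,i}-\theta_{t,i}=\frac1{t-1}\sum_{u<t}u(\theta_{u,i}-\theta_{u+1,i})\ge0.$$
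Because $I_t$ maximizes the index, $g_t-\theta_{t,I_t}\le b_{t,I_t}+2e_t$. Since $\sum_{t>u}1/(t(t-1))=1/u$, every arm satisfies
$$\sum_{t\ge2}\frac{b_{t,i}}t=\sum_u(\theta_{u,i}-\theta_{u+1,i})\le1.$$
Therefore
$$\mathbb E\sum_T\frac{R_T}{T^2}\le2\,\mathbb E\sum_t\frac{g_t-\theta_{t,I_t}}t\le2+2K+4\sum_{t\ge2}\frac{\mathbb Ee_t}t<\infty.$$

*Parts (b) and (c).* Let $\varepsilon_j>0$ be summable with $2^{j/2}\varepsilon_j\to\infty$. Choose $j_0\ge1$ with $\sum_{j\ge j_0}\varepsilon_j\le1/16$. Put $\delta_t=0$ for $t<2^{j_0}$, and
$$\delta_t=\varepsilon_j\sin\big(2\pi(t-2^j)/2^j\big)\qquad(t\in B_j,\ j\ge j_0).$$
This sequence has total variation at most $1/4$ and sums to zero on each $B_j$. Define noiseless rewards by
$$\theta_{t,1}=\tfrac34-\sum_{u<t}(\delta_u-\delta_{u+1})_+,\qquad\theta_{t,2}=\tfrac34-\sum_{u<t}(\delta_{u+1}-\delta_u)_+.$$
Give any other arms reward zero. Both displayed means are non-increasing and lie in $[1/2,3/4]$, and $\theta_{t,1}-\theta_{t,2}=\delta_t$.

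Let $t=2^j(1+x)$ with $x\in[7/12,3/4]$. Then $\delta_t\le-\varepsilon_j/2$, so arm 2 is best by at least $\varepsilon_j/2$. However, comparison with an integral gives
$$\sum_{u<t}\delta_u\ge\varepsilon_j\Big(2^j\,\frac{1-\cos2\pi x}{2\pi}-2\pi\Big)\ge\varepsilon_j\Big(\frac{2^j}{2\pi}-2\pi\Big).$$
For large $j$ this implies $\widehat\theta_{t,1}-\widehat\theta_{t,2}\ge\varepsilon_j/13$. By (15), arm 2 is not selected.

There are at least $2^j/6-1$ such rounds. Thus $R_T\ge T\varepsilon_j/52$ for all $T\in B_{j+1}$ and all large $j$.

For (b), condensation gives $\sum_j\rho_{2^j}<\infty$. Take $\varepsilon_j=\max\{\lambda_j\rho_{2^j},j^{-2}\}$, with $\lambda_j\to\infty$ slowly enough to keep the sum finite. For (c), take $\varepsilon_j=2^{(1-a)j}$. The one-step decays are then at most $2\pi\varepsilon_j2^{-j}=O(t^{-a})$. □

### B.8 Explicit Rates

*Proof of Corollary 1.* Apply Lemma 2 to $[T]$. Theorem 1 and Jensen's inequality then give (4). Under the decay condition, $v_j\le A2^{(1-a)j}$, so (5) gives the stated exponent.

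For the lower bound, take $g_t=\frac12+A't^{1-a}$ with $A'>0$ small enough. If $a<3/2$, the range $[T/2,T]$ contains $\Theta(T^{1-2a/3})$ disjoint intervals of length $\lceil T^{2a/3}\rceil$. Each has drop $\Theta(T^{-a/3})$, so Lemma 1 gives $\Phi_T=\Omega(T^{1-a/3})$. For $a\ge3/2$, use $\Phi_T\ge\sqrt T$. Theorem 2 completes the proof. □

*The envelopes of Section 6.* By Theorems 1 and 2, it suffices to compute the order of $\Phi_T$.

For a single step, cutting at the jump gives $\Phi_T=\Theta(\sqrt T)$.

For $F(x)=x$, Lemma 2 gives $O(T^{2/3})$. Lemma 1, with intervals of length $\lceil T^{2/3}\rceil$, gives the matching lower bound.

For the Cantor function and $T=12^k$, the $k$-th stage of the construction leaves $2^k$ intervals of length $4^k$. Each has drop between $2^{-k}/8$ and $2^{-k}/4$, so Lemma 1 gives $\Phi_T=\Omega(4^k)$. Conversely, partition $[T]$ into these intervals and the removed gaps, on which $g$ is constant. The cost is
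$$O\Big(4^k+\sum_{i\le k}2^i\sqrt{T3^{-i}}\Big)=O(4^k),$$
and $4^k=T^{\log4/\log12}$. □
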